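# A Coupling Approach to Independent Learning in Static Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In games with very many players, each player often has to learn from its own payoffs alone. Yardim, Cayci and He (2025) showed that in monotone static mean-field games, agents who independently run regularized projected ascent reach an approximate Nash equilibrium, even under bandit feedback. Their proof passes through the infinite-population limit and solves two nested error recurrences.

We give a short, self-contained proof that stays in the $N$-player game. A coupling shows that the expected payoff vector is monotone up to an error of order $1/N$, and one elementary recursion then gives convergence. The algorithm is unchanged and no assumption is added. The resulting bound implies both the monotone and the strongly monotone case of the original theorem. It also lowers their finite-population errors, $N^{-1/4}$ and $N^{-1/3}$, to $N^{-1/2}$.

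## 1. Introduction

Multi-agent learning is difficult when the population is large and nobody coordinates it. A driver choosing a road, or a client choosing a server, receives a payoff that depends on the whole population but sees only the outcome of its own choice. Static mean-field games (SMFGs) model such situations. Yardim, Cayci and He (2025), cited below as YCH, proved finite-sample guarantees for independent learning in these games. This paper gives a simpler proof of their main theorem.

### 1.1 Game Formulation

An SMFG has $N$ players, a set $\mathcal A$ of $K$ actions, and a payoff map $F:\Delta\to[0,1]^K$, where $\Delta$ is the probability simplex on $\mathcal A$. An action profile $\mathbf a\in\mathcal A^N$ has empirical distribution $\hat\mu(\mathbf a)=\frac1N\sum_j e_{a^j}$. Round $t$ proceeds as follows.

1. The players choose actions $\mathbf a_t=(a_t^1,\dots,a_t^N)$, using fresh, independent randomness.
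2. Player $i$ has payoff vector $r_t^i=F(\hat\mu(\mathbf a_t))+n_t^i$, where $n_t^i$ is noise.
3. Under **full feedback**, player $i$ sees all of $r_t^i$. Under **bandit feedback**, it sees only the entry $r_t^i(a_t^i)$.

### 1.2 Learning Objectives

**Definition 1 (Action values, exploitability).** For a policy profile $\mathbf x=(x^1,\dots,x^N)\in\Delta^N$, the value of action $a$ to player $i$ is
$$q^i(\mathbf x)(a)=\mathbb E\big[F(\hat\mu(a,\mathbf a^{-i}))(a)\big],$$
where $a^j\sim x^j$ independently for $j\ne i$. The vector $q^i(\mathbf x)$ does not depend on $x^i$, and the player's expected payoff is $\langle x^i,q^i(\mathbf x)\rangle$. Its *exploitability* is
$$\mathcal E^i(\mathbf x)=\max_{\pi\in\Delta}\,\langle \pi-x^i,q^i(\mathbf x)\rangle\in[0,1].$$

**Goal.** The main theorem of YCH, their Theorem 4, concerns the algorithm TRPA-Bandit, recalled in Section 5. Suppose all agents run it for $T$ rounds with regularization $\tau$ and exploration probability $\varepsilon$. For Lipschitz monotone $F$, the theorem bounds the expected exploitability of every agent by
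$$\widetilde{\mathcal O}\Big(\frac{\tau^{-2}}{\sqrt{\varepsilon T}}+\frac{\varepsilon}{\tau}+\tau+\frac{1}{\tau\sqrt N}+\frac{\tau^{-3/2}}{N}\Big).\tag{A}$$
For $\lambda$-strongly monotone $F$, the bound is
$$\widetilde{\mathcal O}\Big(\frac{\tau^{-3/2}}{\sqrt{\lambda\varepsilon T}}+\frac{\varepsilon}{\sqrt{\tau\lambda}}+\tau+\frac{1}{\sqrt{\tau\lambda N}}+\frac{1}{\tau\sqrt\lambda\,N}\Big).\tag{B}$$
We prove both bounds without using any result of YCH.

### 1.3 Summary of Contributions

1. **A simpler proof.** YCH follow a single agent's distance to the regularized mean-field equilibrium. Payoffs are not evaluated at that agent's policy, so sampling, exploration and disagreement between agents all enter their recurrence as errors. We average over the agents and apply monotonicity to the realized empirical distributions. Sampling and exploration are built into the reference point, and disagreement no longer feeds into the distance to that point.

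2. **One stronger bound.** Assuming only monotonicity and Lipschitz continuity of $F$, Theorem 2 gives every agent expected exploitability
$$\widetilde{\mathcal O}\Big(\frac{1}{\tau\sqrt{\varepsilon T}}+\varepsilon+\tau+\frac1{\tau N}\Big),$$
which implies (A) and (B). The same argument proves their full feedback theorem.

3. **A smaller finite-population error.** After their Corollary 1, YCH ask whether the gap between their learning error and the $\mathcal O(N^{-1/2})$ mean-field approximation error can be reduced. Corollary 1 below closes this gap in both feedback models.

The two proofs compare as follows.

| Ingredient in YCH | In this paper |
|---|---|
| Regularity of values and exploitability, and approximation by the limit game (Lemmas 1, 2; Theorems 1, 2) | Lemmas 1 and 2, with no limit game or concentration estimate |
| Contraction estimate for the ascent map (Lemma 3) | Not needed |
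| An error recurrence with two monotonicity cases (Lemmas 4, 7), fed by a second recurrence (Lemmas 5, 8) | One recursion (Lemma 3) |
| Harmonic sums and a general recurrence bound (Lemmas 9, 10) | A one-line induction |
| Exploration bias (Lemma 6) | Lemma 4 |

### 1.4 Related Work and Comparisons

**Mean-field games.** The monotonicity condition is the static form of that of Lasry and Lions (2007). The model and the algorithms are those of YCH, and we know of no other proof of their theorem. We keep two of their ideas: regularization draws the agents' policies together, and the bandit estimate can be analyzed by conditioning on exploration. Later work by Bayraktar et al. (2026) and Guillou et al. (2026) solves the limiting variational inequality (VI) by Mirror-Prox, which is a different problem from learning by $N$ independent agents.

**Aggregative and large games.** It is known that a monotone function of the average strategy gives a monotone operator on profiles when summed over players; see Paccagnan et al. (2019, Lemma 3). They use this to compare Nash and Wardrop equilibria in deterministic games. Our Lemma 1(c) is a counterpart for randomly drawn actions. Cirant and Redaelli (2024) obtain monotonicity defects of order $1/N$ for smooth costs in differential games. Working with a bound on each player's influence follows the viewpoint of Lipschitz games (Azrieli and Shmaya, 2013).

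**Regularized learning.** Tikhonov regularization is a standard tool for stochastic VIs and monotone games (Koshal et al., 2013; Tatarenko and Kamgarpour, 2019). Rescaling a recursion with step sizes of order $1/t$ so that it telescopes is also standard; see, for example, Lacoste-Julien et al. (2012). Michou et al. (2026) measure progress against a symmetric profile of the finite game, as we do. They treat congestion games with a different algorithm, which relies on a potential and on observed resource loads.

### 1.5 Organization and Notations

Section 2 lists the assumptions. Section 3 contains the coupling and defines the reference policy. Section 4 proves the recursion and applies it to full feedback, and Section 5 applies it to bandit feedback.

**Notation.** We write $e_a$ for a standard basis vector, $u$ for the uniform distribution on $\mathcal A$, and $\Pi$ for the Euclidean projection onto $\Delta$. For profiles $\mathbf x,\mathbf y$, let
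$$\bar x=\frac1N\sum_j x^j,\qquad d(\mathbf x,\mathbf y)=\frac1N\sum_j\|x^j-y^j\|_1\le2 .$$
A single policy $\pi$ written in place of a profile means $(\pi,\dots,\pi)$. As in YCH, $\mathcal O$ hides constants depending on $K$ and on the parameters $L,\sigma$ below, and $\widetilde{\mathcal O}$ also hides logarithms.

We use three textbook facts.

- A continuous map $\Delta\to\Delta$ has a fixed point (Brouwer).
- The map $\Pi$ is nonexpansive in $\|\cdot\|_2$. A point $p\in\Delta$ equals $\Pi(v)$ if and only if $\langle v-p,\pi-p\rangle\le0$ for all $\pi\in\Delta$.
- Any $x,y\in\Delta$ have a *maximal coupling*: a random pair $a\sim x$, $b\sim y$ with $\mathbb P(a\ne b)=\frac12\|x-y\|_1$ (Levin and Peres, 2017, Proposition 4.7).

## 2. Assumptions on Payoffs and Noise

The following assumptions hold throughout.

**Assumption 1 (Lipschitz payoffs).** $\|F(\mu)-F(\nu)\|_2\le L\|\mu-\nu\|_2$ for all $\mu,\nu\in\Delta$.

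In particular, changing one player's action changes each entry of $F(\hat\mu(\mathbf a))$ by at most
$$\kappa:=2L/N .$$

**Assumption 2 (Monotone payoffs).** For some $\lambda\ge0$ and all $\mu,\nu\in\Delta$,
$$\langle \mu-\nu,F(\mu)-F(\nu)\rangle\le-\lambda\|\mu-\nu\|_2^2 .$$
If $\lambda>0$, then $F$ is called $\lambda$-strongly monotone.

Our estimates use only $\lambda=0$. To compare them with (B), we may assume $K\ge2$, since otherwise exploitability is zero. Taking $\mu,\nu$ to be distinct vertices of $\Delta$ then shows that $\lambda\le1$.

**Assumption 3 (Centered noise).** Conditionally on the earlier rounds and on all random choices of the players in round $t$, each $n_t^i(a)$ has mean zero and second moment at most $\sigma^2$.

This covers the independent noise of YCH. As in their paper, the noise law may vary between agents. The agents therefore need not be exchangeable, and we prove the bound for each agent without appealing to symmetry.

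## 3. The VI Approximation at Finite $N$

In place of $F$, we work with the expected payoff vector of the finite game,
$$G(\mathbf x)=\mathbb E\,F(\hat\mu(\mathbf a))\in[0,1]^K,\qquad a^j\sim x^j\text{ independently}.$$
Part (c) of the next lemma is the key step.

**Lemma 1 (Coupling).** For all profiles $\mathbf x,\mathbf y$ and every player $i$:

- (a) $\|q^i(\mathbf x)-G(\mathbf x)\|_\infty\le\kappa$;
- (b) $\|G(\mathbf x)-G(\mathbf y)\|_\infty\le L\,d(\mathbf x,\mathbf y)$;
- (c) $\langle\bar x-\bar y,\,G(\mathbf x)-G(\mathbf y)\rangle\le2\kappa\,d(\mathbf x,\mathbf y)$.

**Proof.** The expectations defining $q^i(\mathbf x)(a)$ and $G(\mathbf x)(a)$ differ only in the action of player $i$. This gives (a).

Draw $(a^j,b^j)$ from a maximal coupling of $x^j$ and $y^j$, independently over $j$. Put
$$w^j=e_{a^j}-e_{b^j},\qquad Z=F(\hat\mu(\mathbf a))-F(\hat\mu(\mathbf b)).$$
Then $\mathbb Ew^j=x^j-y^j$, $\mathbb E\|w^j\|_1=\|x^j-y^j\|_1$ and $\mathbb EZ=G(\mathbf x)-G(\mathbf y)$. Since $\hat\mu(\mathbf a)-\hat\mu(\mathbf b)=\frac1N\sum_jw^j$, Assumptions 1 and 2 give, for every outcome,
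$$\|Z\|_\infty\le\frac LN\sum_j\|w^j\|_1,\qquad \frac1N\sum_j\langle w^j,Z\rangle\le0.\tag{1}$$
Taking expectations in the first inequality proves (b).

Changing the pair $(a^j,b^j)$ changes each entry of $Z$ by at most $2\kappa$. The pairs are independent, so $\|\mathbb EZ-\mathbb E[Z\mid a^j,b^j]\|_\infty\le2\kappa$. Hence
$$\langle \mathbb Ew^j,\mathbb EZ\rangle-\mathbb E\langle w^j,Z\rangle=\mathbb E\big\langle w^j,\ \mathbb EZ-\mathbb E[Z\mid a^j,b^j]\big\rangle\le2\kappa\|x^j-y^j\|_1 .$$
Averaging over $j$ and using the second inequality in (1) proves (c). ∎

Fix $\tau>0$ and $\varepsilon\in[0,1]$. A tilde will denote mixing with uniform exploration: $\tilde x^j=(1-\varepsilon)x^j+\varepsilon u$. Applying (c) to $\tilde{\mathbf x},\tilde{\mathbf y}$ and cancelling the factor $1-\varepsilon$ gives
$$\langle\bar x-\bar y,\,G(\tilde{\mathbf x})-G(\tilde{\mathbf y})\rangle\le2\kappa\,d(\mathbf x,\mathbf y).\tag{2}$$
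This also holds for $\varepsilon=1$, where the left side is zero.

The *reference policy* $\pi^*$ is any fixed point of the continuous map $\pi\mapsto\Pi(G(\tilde\pi)/\tau)$. Writing $g^*=G(\tilde\pi^*)$, the characterization of $\Pi$ shows that $\pi^*$ solves the VI
$$\langle g^*-\tau\pi^*,\,\pi-\pi^*\rangle\le0\qquad\text{for all }\pi\in\Delta.\tag{3}$$

A player's exploitability is controlled by the population's average distance to two points: $\pi^*$ and the player's own policy.

**Lemma 2 (Exploitability).** For every profile $\mathbf x$ and player $i$,
$$\mathcal E^i(\mathbf x)\le\tau+4L\varepsilon+2\kappa+(2L+1)\,d(\mathbf x,\pi^*)+d(\mathbf x,x^i).$$

**Proof.** For $\pi\in\Delta$, write
$$\langle\pi-x^i,q^i(\mathbf x)\rangle=\langle\pi-x^i,q^i(\mathbf x)-g^*\rangle+\langle\pi-\pi^*,g^*\rangle+\langle\pi^*-x^i,g^*\rangle .$$
By Lemma 1(a,b) and $\|\pi^*-\tilde\pi^*\|_1\le2\varepsilon$, the first term is at most $2\big(\kappa+L\,d(\mathbf x,\pi^*)+2L\varepsilon\big)$. By (3), the second is at most $\tau\langle\pi^*,\pi-\pi^*\rangle\le\tau$. The third is at most $\|\pi^*-x^i\|_1\le d(\mathbf x,\pi^*)+d(\mathbf x,x^i)$. ∎

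## 4. Convergence in the Full Feedback Case

Both algorithms of YCH use Tikhonov regularized projected ascent (TRPA):
$$\pi_0^j=u,\qquad \pi_{h+1}^j=\Pi\big((1-\tau\eta_h)\pi_h^j+\eta_h\hat r_h^j\big),\qquad \eta_h=\frac1{\tau(h+2)}.\tag{4}$$
Here $\hat r_h^j$ is agent $j$'s estimate of the payoff vector. In **TRPA-Full**, step $h$ is a single round, in which agent $j$ draws its action from $\pi_h^j$ and sets $\hat r_h^j=r_h^j$.

Let $\boldsymbol\pi_h=(\pi_h^1,\dots,\pi_h^N)$, and let $\mathbb E_h$ denote expectation given the history before step $h$. In both feedback models, we will need only that for some $M\ge\sqrt K$ and all $j,h$,
$$\big\|\mathbb E_h\hat r_h^j-G(\tilde{\boldsymbol\pi}_h)\big\|_\infty\le\kappa+\frac1{h+2},\qquad \mathbb E\|\hat r_h^j\|_2^2\le M^2.\tag{5}$$

By (3), $\pi^*$ is left fixed by the update in (4) when the estimate is $g^*$. It can thus be treated as one more learner, and a single computation bounds both distances in Lemma 2.

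**Lemma 3 (Distance recursion).** Suppose that $\tau\le1$ and that (4) and (5) hold. Let $(\rho_h)$ be either the constant sequence $\pi^*$ or the sequence $(\pi_h^i)$ of a fixed agent $i$. Then for all $h\ge0$,
$$\mathbb E\,d(\boldsymbol\pi_h,\rho_h)\le\frac1\tau\Big(3K\kappa+\frac{4M\sqrt K}{\sqrt{h+1}}\Big).$$

**Proof.** We have $\rho_{h+1}=\Pi((1-\tau\eta_h)\rho_h+\eta_hs_h)$, where $s_h=g^*$ or $s_h=\hat r_h^i$, respectively. In both cases $\mathbb E\|s_h\|_2^2\le M^2$. Put $z_h^j=\pi_h^j-\rho_h$ and $d_h=d(\boldsymbol\pi_h,\rho_h)$. We claim that
$$\frac1N\sum_j\big\langle z_h^j,\ \mathbb E_h[\hat r_h^j-s_h]\big\rangle\le\Big(3\kappa+\frac2{h+2}\Big)d_h.\tag{6}$$
If $\rho_h=\pi_h^i$, this holds because (5) gives $\|\mathbb E_h[\hat r_h^j-\hat r_h^i]\|_\infty\le2\kappa+\frac2{h+2}$. If $\rho_h=\pi^*$, replace each $\mathbb E_h\hat r_h^j$ by $G(\tilde{\boldsymbol\pi}_h)$, at a total cost of at most $(\kappa+\frac1{h+2})d_h$. What remains is $\langle\bar\pi_h-\pi^*,G(\tilde{\boldsymbol\pi}_h)-G(\tilde\pi^*)\rangle$, which is at most $2\kappa d_h$ by (2). This proves (6).

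Now set
$$W_h=\tau^2(h+1)^2\,\frac1N\sum_j\mathbb E\|z_h^j\|_2^2,\qquad \beta=3\kappa\sqrt K .$$
By Cauchy–Schwarz,
$$\tau(h+1)\,\mathbb Ed_h\le\sqrt{KW_h}.\tag{7}$$
Since $\Pi$ is nonexpansive,
$$\tau(h+2)\|z_{h+1}^j\|_2\le\big\|\tau(h+1)z_h^j+\hat r_h^j-s_h\big\|_2 .$$
Square this, average over $j$ and take expectations. Using (6), then (7) and $\tau d_h\le2\le2M^2$, we get
$$
\begin{aligned}
W_{h+1}&\le W_h+2\tau(h+1)\Big(3\kappa+\frac2{h+2}\Big)\mathbb Ed_h+4M^2\\
&\le W_h+2\beta\sqrt{W_h}+12M^2\ \le\ \big(\sqrt{W_h}+\beta\big)^2+16M^2 .
\end{aligned}
$$
It follows by induction that $\sqrt{W_h}\le\beta h+4M\sqrt{h+1}$. Indeed, $W_0\le2$, and the inductive step is
$$\big(\beta(h+1)+4M\sqrt{h+1}\big)^2+16M^2\le\big(\beta(h+1)+4M\sqrt{h+2}\big)^2 .$$
Substituting this bound into (7) proves the lemma. ∎

Inserting Lemma 3 into Lemma 2 shows that, under (4) and (5), every agent $i$ satisfies
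$$\mathbb E\,\mathcal E^i(\boldsymbol\pi_H)\le\tau+4L\varepsilon+\frac{4L}N+\frac{2(L+1)}\tau\Big(\frac{6KL}N+\frac{4M\sqrt K}{\sqrt{H+1}}\Big)\tag{8}$$
for all $H\ge0$. For $\tau>1$, this bound and all those below hold trivially because $\mathcal E^i\le1$. We therefore take $\tau\le1$ in the remaining proofs.

**Theorem 1 (Convergence, full feedback).** If all agents run TRPA-Full for $T\ge1$ rounds with any $\tau>0$, then for every $i$,
$$\mathbb E\,\mathcal E^i(\boldsymbol\pi_T)=\mathcal O\Big(\frac1{\tau\sqrt T}+\tau+\frac1{\tau N}\Big).$$

**Proof.** Here $\mathbb E_h\hat r_h^j=G(\boldsymbol\pi_h)$, so (5) holds with $\varepsilon=0$ and $M^2=K(1+\sigma^2)$. Apply (8). ∎

Since $\mathcal E^i\le1$, the last term can be replaced by $\min\{1,(\tau N)^{-1}\}\le(\tau N)^{-1/2}$. With $\tau,\lambda\le1$, this recovers both bounds in Theorem 3 of YCH.

## 5. Convergence in the Bandit Feedback Case

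In **TRPA-Bandit**, step $h$ is an epoch of $T_h=\lceil\varepsilon^{-1}\log(h+2)\rceil$ rounds, where $\varepsilon\in(0,1]$. Each agent $j$ acts as follows.

1. At the start of the epoch, it sets $\hat r_h^j=0$.
2. In each round, it tosses a coin. With probability $1-\varepsilon$, it plays an action drawn from $\pi_h^j$. With probability $\varepsilon$, it *explores*: it plays a uniform action $a$, observes the payoff $r$, and overwrites $\hat r_h^j$ with $Kr\,e_a$.
3. At the end of the epoch, it applies (4).

After $T$ rounds, the agents return $\boldsymbol\pi_H$, where $H$ is the number of completed epochs. The epoch lengths and learning rates are those used by YCH for their Theorem 4. It remains to check (5).

**Lemma 4 (Bandit estimates).** TRPA-Bandit satisfies (5) with $M^2=K^2(1+\sigma^2)$.

**Proof.** Condition on the history before epoch $h$, and on the event that agent $j$ last explores in a given round $t$ of that epoch. This event involves only the agent's coin in round $t$ and its later coins. The later coins are independent of everything up to and including round $t$.

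Under this conditioning, the actions in round $t$ are therefore independent. Agent $j$'s action $a$ is uniform, and the action of each other agent $k$ has law $\tilde\pi_h^k$. Given these actions, the noise still has mean zero and second moment at most $\sigma^2$. So $\hat r_h^j=Kr\,e_a$ has conditional mean $q^j(\tilde{\boldsymbol\pi}_h)$, and its squared norm has conditional mean at most $K^2(1+\sigma^2)$, whichever round $t$ was chosen.

With the remaining probability $p_h=(1-\varepsilon)^{T_h}\le\frac1{h+2}$, the agent never explores and $\hat r_h^j=0$. This proves the second moment bound and shows that
$$\mathbb E_h\hat r_h^j=(1-p_h)\,q^j(\tilde{\boldsymbol\pi}_h).$$
Lemma 1(a) and $\|q^j(\tilde{\boldsymbol\pi}_h)\|_\infty\le1$ now give the first part of (5). ∎

**Theorem 2 (Convergence, bandit feedback).** Let all agents run TRPA-Bandit for $T\ge1$ rounds with any $\tau>0$ and $\varepsilon\in(0,1]$. Then for every agent $i$,
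$$\mathbb E\,\mathcal E^i(\boldsymbol\pi_H)=\mathcal O\bigg(\frac1\tau\sqrt{\frac{\log(T+2)}{\varepsilon T}}+\varepsilon+\tau+\frac1{\tau N}\bigg).\tag{9}$$
In particular, (A) holds, and (B) holds when $F$ is $\lambda$-strongly monotone.

**Proof.** By Lemma 4, inequality (8) holds with $M=K\sqrt{1+\sigma^2}$. Epoch $H$ is unfinished and $H\le T$, so
$$T<\sum_{h=0}^HT_h\le\frac{2(H+1)\log(T+2)}\varepsilon .$$
Substituting this lower bound on $H+1$ into (8) gives (9).

Finally, recall that $\tau\le1$ and $\lambda\le1$. Up to the logarithm, the four terms of (9) are then at most the first, second, third and fifth terms of (A), respectively. The same is true for (B). ∎

**Corollary 1 (Choice of $\varepsilon$ and $\tau$).** With $\tau=\varepsilon=N^{-1/2}$, TRPA-Bandit gives every agent expected exploitability
$$\widetilde{\mathcal O}\Big(\frac{N^{3/4}}{\sqrt T}\Big)+\mathcal O\Big(\frac1{\sqrt N}\Big).$$
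With $\tau=N^{-1/2}$, TRPA-Full gives $\mathcal O\big(\sqrt{N/T}+1/\sqrt N\big)$.

**Proof.** Substitute these values into Theorems 2 and 1. ∎

The terms involving $T$ have the same orders in $N$ and $T$ as in Corollaries 1 and 2 of YCH. The remaining term there is of order $N^{-1/4}$ for monotone payoffs and $\lambda^{-1/2}N^{-1/3}$ for strongly monotone payoffs.

## 6. Discussion and Conclusion

Monotonicity of $F$ holds for every pair of realized action profiles, and a coupling carries it over to expected payoffs with an error of order $1/N$. The learners can therefore be compared directly with a symmetric profile of the finite game. This removes the limit game from the proof, along with the separate treatment of strongly monotone payoffs.

We do not claim that (9) is optimal. As in YCH, the guarantee holds in expectation for each agent, and the parameter choice in Corollary 1 requires knowing $N$. Their question of whether that knowledge is necessary is not settled here.
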